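# Selfish Refreshing in LLM Serving: The Price of Anarchy of LRU in Large Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language model (LLM) providers bill a cached input token at a small fraction $\varepsilon$ of the price of an uncached one. A client can therefore profit from re-sending an idle conversation just to keep it in a least-recently-used (LRU) cache. It has been argued that hit ratios deteriorate once all clients do so. We study this game in the multi-turn conversation model of Gao, Simchi-Levi, and Yao, with bounded contexts and arbitrary private signals about return times. Each client owns one conversation, minimizes its expected bill, and does not observe the cache. We prove that, as capacity and arrival rates grow proportionally, plain LRU at any equilibrium performs at most $1/(1-2\varepsilon)$ times the prefill work of the best centralized policy that knows the workload distribution and all signals. This constant is exact for every $\varepsilon<1/2$, and no finite constant exists for $\varepsilon\ge1/2$. Asymptotic equilibria exist for every workload in the model, and a market-clearing equation gives the hit ratio of those we construct. The same constant governs arbitrary request traces, up to the clients' hindsight regret and two contexts of extra memory. Finally, when serving a refresh costs a fraction $\kappa$ of a prefill, we find the hit price that minimizes the worst-case limiting loss. For small $\kappa$ it is about $\sqrt{\kappa/2}$, far above cost.

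**Keywords:** LLM serving, hit ratio, price of anarchy, mean-field analysis.

## 1. Introduction

In 2024, the coding assistant Aider added a feature that re-sends a cached prompt on a timer. These requests do no useful work. They exist to stop the provider from evicting the prompt's key-value (KV) cache. Khailo (2026) measured the practice on four commercial services, found that it can lower a client's bill, and predicted that its general adoption would leave LRU unable to tell valuable sessions from worthless ones. In this paper, we determine what happens to a large LRU cache when all of its clients refresh in their own interest.

### 1.1. Hit Prices Change the Workload

Gao, Simchi-Levi, and Yao (2026), henceforth GSY, introduce the multi-turn conversation model (MCM). They prove that a large LRU cache retains an idle session for an asymptotically deterministic time-to-live (TTL). Because one TTL need not suit all workflows, they propose workflow-aware quota LRU (WAQ-LRU), which uses workflow labels and estimated distributions to partition the memory.

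GSY also list the prices of six commercial models. The ratio $\varepsilon$ of the hit price to the miss price ranges from $0.02$ to $0.10$. Their two observations interact. If the TTL is a known number $\tau$ and hits are cheap, a client can keep its session for as long as it likes by sending a *refresh* just before each expiry. Refreshes displace other sessions and shorten the TTL, which calls for more refreshes. The request stream is then the outcome of a game.

> *Research question 1: When clients refresh selfishly, how far is LRU from the best possible eviction policy?*

### 1.2. LRU as a Market for Memory

The relevant benchmark is much stronger than WAQ-LRU. A client often knows that its conversation is over, or that the tool it has just called will run for ten minutes. We compare LRU with a central planner who receives all such information and may use any eviction rule.

In large systems, equilibrium LRU nearly matches this planner when $\varepsilon$ is small. Keeping a block resident costs its owner about $\varepsilon/\tau$ per unit time, and $\tau$ falls when memory is scarce. LRU thus charges every client the same rent and adjusts that rent until demand equals capacity. Each client weighs the rent against its own information. The server needs no labels, forecasts, or quotas.

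The rent is paid through refresh traffic, which is not free to serve. A lower hit price improves the guarantee on prefill work but permits more of this traffic.

> *Research question 2: Which hit price best balances prefill work against refresh work?*

### 1.3. Main Contributions

Our stochastic results concern the MCM with bounded contexts and one conversation per client. Strategies are *oblivious*: they may use the clock and the client's own information, but not the cache state or hit/miss feedback.

1. ***The exact price of anarchy.*** In the large-system limit, the worst ratio of equilibrium prefill work to optimal prefill work is $1/(1-2\varepsilon)$ for $\varepsilon<1/2$, and is infinite otherwise (Theorem 1). At $\varepsilon=0.02$, no eviction policy with the clients' information can save more than 4% of the prefill work of equilibrium LRU. The upper bound follows from a finite-system inequality that covers approximate and nonstationary equilibria (Theorem 2).

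2. ***Equilibrium hit ratios.*** We construct asymptotic equilibria for every workload and extend the hit ratio formula of GSY to them (Theorem 3). For each $\varepsilon<1/2$, there are workloads on which LRU and WAQ-LRU without refreshes have limiting hit ratio zero, while every equilibrium has hit ratio close to one (Proposition 1).

3. ***Arbitrary traces.*** On every request sequence, $1-2\varepsilon$ times the prefill work of LRU is at most the clients' total hindsight regret plus the offline optimum with two contexts less memory (Theorem 4). This result needs neither a stochastic model nor obliviousness.

4. ***The minimax hit price.*** We compute the exact worst-case limiting loss when refreshes consume resources, and the price that minimizes it (Theorem 5).

***Organization.*** Section 2 discusses related work, and Section 3 defines the game. Section 4 states the efficiency results, Section 5 optimizes the hit price, and Section 6 works through a workload from GSY. Section 7 concludes. The appendices contain the proofs.

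### 1.4. Notation

We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. Logarithms are natural. For $\varepsilon\in(0,1)$, we set $\theta:=(1-\varepsilon)/\varepsilon$, the number of refreshes whose price equals the surcharge for one miss.

## 2. Prior Work

### 2.1. Analysis and Optimization of Cache Eviction

The approximation of LRU by a TTL cache goes back to Fagin (1977) and Che et al. (2002). GSY prove it for growing conversations, and we use their model and their displacement process. Dehghan et al. (2016) and Ferragut et al. (2016) optimize TTLs under a memory constraint. For multi-turn inference, Miao et al. (2026) derive retention rules from the shadow prices of a fluid program and give an asymptotically optimal policy that also controls admission and routing. In these works the operator computes the retention rule and clients send no strategic requests. We keep LRU unchanged and show that the clients' behavior supplies the memory price.

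### 2.2. Strategic Behavior in Shared Caches

The closest work is Khailo (2026). For one client facing a given TTL, he identifies the rent $\varepsilon/\tau$ and the break-even idle time $\theta\tau$. He then argues informally that universal refreshing leads to shorter TTLs and lower hit rates. Our model supports the first prediction. For capacity-driven LRU and small $\varepsilon$, it rules out any substantial loss of hit ratio at equilibrium, because the shorter TTL is itself a price increase.

Pu et al. (2016) show that users can manipulate shared caches with spurious accesses, and design a policy that deters them. Narayana and Kash (2026) design keep-alive policies and payments based on customer reports. We are not aware of an earlier efficiency guarantee for LRU under priced refreshes.

### 2.3. Competitive Analysis and the Price of Anarchy

Our proofs borrow several ideas. The division of a request sequence into phases is due to Sleator and Tarjan (1985), and charging rent to cached objects underlies the Landlord algorithm of Young (2002). Competing for memory by sending traffic resembles the proportional allocation mechanism of Kelly (1997), whose efficiency is analyzed by Johari and Tsitsiklis (2004).

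We bound all equilibria through one unilateral deviation, as in the smoothness method (Roughgarden 2015, Feldman et al. 2016). Our deviating client samples fictitious opponents, as in Syrgkanis and Tardos (2013). The new steps are an accounting that charges the rounding of rent only to misses, and a bound on the clients who pay too little rent by refreshing at the edge of eviction (Lemma A.4).

## 3. The Model

### 3.1. The MCM with Private Information

The cache holds $N$ blocks. Conversations of workflow $c\in\{1,\dots,J\}$ arrive on the real line as a Poisson process of rate $N\lambda_c$. A conversation has three independent components:

- a number of turns $M_c$ with finite mean;
- i.i.d. interarrival times (IATs) $W_{c,1},W_{c,2},\dots$ with finite mean and an $L_F$-Lipschitz distribution function;
- integer session sizes $1\le R_{c,1}\le R_{c,2}\le\dots\le L$.

The context limit $L\le N$ replaces the exponential moment condition of GSY.

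At each turn, the client that owns the conversation receives a signal in a standard Borel space. Signals may depend arbitrarily on that conversation's future, so they may reveal nothing, everything, or anything in between. Let $Y_{c,\ell}$ be the client's information at turn $\ell$, consisting of its workflow and all its sizes, IATs, and signals so far. Conversations, including their signals, are independent marks of the arrival processes. Their laws depend on neither $N$ nor the arrival time. We call these laws, together with the rates $\lambda_c$, a *workload*.

The normalized rates of requested blocks and of new blocks are
$$a:=\sum_c\lambda_c\,\mathbb E\Big[\sum_{\ell\le M_c}R_{c,\ell}\Big],\qquad b:=\sum_c\lambda_c\,\mathbb E[R_{c,M_c}].$$
The server starts empty and serves the turns that fall in a window $[0,\Theta]$. These turns request $A:=Na\Theta$ blocks in expectation. In the *large-system limit*, the workload is fixed, $N\to\infty$, and $\Theta=\Theta_N\to\infty$.

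### 3.2. Refreshes, Bills, and the Hit Ratio

A *request* is a turn or a refresh. A refresh requests the client's current session and adds no blocks. The server runs whole-session LRU and treats both kinds of request alike. It prefills the blocks that are not resident, moves the session to the front, and evicts sessions from the back until the rest fit. The client pays $\varepsilon$ per reused block and $1$ per prefilled block.

Each served turn starts an *idle period* $I=(s,t)$, during which the session has a constant size $R(I)$. Here $s$ is the time of the turn and $t$ is the time of the conversation's next served turn. If there is none, then $t=\infty$ and $I$ is *terminal*. Define
$$p(I):=\#\{\text{refreshes in }I\},\qquad u(I):=\#\{\text{requests in }(s,t]\text{ that miss}\}+\mathbf 1\{t=\infty\},$$
counting only the requests of the conversation that owns $I$. The last term accounts for the first prefill of each block, since these blocks add up to the final session size. A conversation therefore prefills $\sum_IR(I)u(I)$ blocks, and its bill is
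$$\sum_I R(I)\big[\varepsilon+\varepsilon p(I)+(1-\varepsilon)u(I)\big].\tag{1}$$

For a function $g$ of idle periods, define the block-weighted average
$$\langle g\rangle:=\frac1A\,\mathbb E\Big[\sum_IR(I)g(I)\Big],$$
where the sum runs over all conversations. The *prefill ratio* is $m:=\langle u\rangle$, the *refresh ratio* is $f:=\langle p\rangle$, and the *hit ratio* is $1-m$. Thus a refresh that hits earns no credit, while a refresh that misses is charged in full. Without refreshes, this is the hit ratio of GSY on a finite window.

Let $X_{c,\ell}:=W_{c,\ell}$ for $\ell<M_c$ and $X_{c,M_c}:=\infty$. Define the probability law
$$Q(\cdot):=\frac1a\sum_c\lambda_c\,\mathbb E\Big[\sum_{\ell\le M_c}R_{c,\ell}\,\mathbf 1\{(Y_{c,\ell},X_{c,\ell})\in\cdot\}\Big].$$
By Campbell's formula, under $\langle\cdot\rangle$ the start time $s$ is uniform on $[0,\Theta]$ and independent of $(Y,X)\sim Q$. We have $t=s+X$ if $s+X\le\Theta$, and $t=\infty$ otherwise. Moreover, $Q(X=\infty)=b/a$, and $Q(x<X\le x')\le L_F(x'-x)$ for finite $x<x'$.

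### 3.3. Strategies and Equilibria

**Definition 1 (Oblivious Strategy).** A strategy $S$ measurably maps the time $s$ of a turn, the information $Y$, and a private random seed to a finite subset of $(s,\Theta]$. The client refreshes at those times in this set that precede its next turn. We require that the expected number of refreshes be finite and that no fixed instant carry a refresh with positive probability.

The last condition rules out simultaneous requests. As usual in Poisson games (Myerson 1998), one strategy describes the whole population, and differences in behavior are encoded in the independent seeds. We take the word "oblivious" from Weintraub et al. (2008). Since strategies may use the clock, refresh traffic can be bursty and nonstationary.

**Definition 2 (Regret and Equilibrium).** Suppose all clients use $S$. Given a strategy $S'$, let $p'(I)$ and $u'(I)$ be the values obtained when the owner of $I$ alone switches to $S'$. The *regret* of $S$ is
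$$r:=\sup_{S'}\big\langle\varepsilon(p-p')+(1-\varepsilon)(u-u')\big\rangle.$$
A *Nash equilibrium* has $r=0$. An *asymptotic equilibrium* is a sequence of strategies with $r\to0$ in the large-system limit.

By (1), $r$ is the largest expected saving available to a typical client, per block requested by its turns. A client that never refreshes has $p'=0$ and $u'\le1$. Every strategy therefore satisfies
$$\varepsilon f+(1-\varepsilon)m\le1-\varepsilon+r.\tag{2}$$

### 3.4. The Centralized Benchmark

**Definition 3 (Informed Policy).** An informed policy serves the turns with $N$ blocks of memory. It knows the workload and observes each $Y_{c,\ell}$ when the client does. Based on these observations and its own randomization, it may evict or recompute individual blocks at any time. Let $m^*$ be the infimum, over informed policies, of the expected number of prefilled blocks divided by $A$.

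This class contains WAQ-LRU with any quotas and every other online eviction rule. When the signals reveal return times, it also contains the rule of Belady (1966). An informed policy can simulate LRU under any strategy, so $b/a\le m^*\le m$.

### 3.5. The Displacement Process

For $0\le x\le x'\le\Theta$, let $D(x,x')$ be the total size, at time $x'$, of the distinct sessions requested in $(x,x']$. Refreshes are included. Let $d(x,x'):=\mathbb E[D(x,x')]$. We need two time arguments because the traffic need not be stationary.

## 4. Mean-Field Asymptotics of LRU under Selfish Refreshing

We state the main theorem first, followed by the two results on which it rests. The *price of anarchy* $\mathrm{PoA}(\varepsilon)$ is the supremum of $\limsup m/m^*$ over all workloads and all asymptotic equilibria in oblivious strategies.

**Theorem 1 (Price of Anarchy of LRU).** *In the model of Section 3,*
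$$\mathrm{PoA}(\varepsilon)=\begin{cases}\dfrac1{1-2\varepsilon},&0<\varepsilon<1/2,\\[6pt]\infty,&1/2\le\varepsilon<1.\end{cases}$$

For $\varepsilon<1/2$, the lower bound uses two workflows, no signals, and a WAQ-LRU benchmark. Giving the planner arbitrary policies and all the clients' signals therefore does not increase its worst-case advantage. The proof is in Appendix C.

### 4.1. A Finite-System Bound

**Theorem 2 (Finite-System Efficiency).** *Let $\varepsilon<1/2$, $\rho:=L/N\le1/200$, and $a\Theta\ge1$. Set $\eta:=3\sqrt{\rho\log(1/\rho)}$. Every oblivious strategy with regret $r\le1$ satisfies*
$$(1-2\varepsilon)\,m\le m^*+r+\Big(10+\frac{L_F}a\Big)\eta^{1/4}+\frac{5\rho^2}\varepsilon,\tag{3}$$
$$(1-\varepsilon)(m-m^*)\le\varepsilon+r+4\eta+\frac{5\rho^2}\varepsilon.\tag{4}$$

The error terms are uniform over strategies, signals, and window lengths. The error in (3) decays slowly, and we use it only asymptotically.

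The proof, in Appendix A, cuts time into phases whose mean displacement is slightly below $N$. One refresh per phase keeps a session resident with high probability, so a deviating client can reproduce the planner's treatment of its session. The planner holds at most $N$ blocks, so these deviations cost at most $\varepsilon N$ per phase in total. The clients already request almost $N$ blocks per phase, and the two payments nearly cancel. What remains is at most one refresh per idle period, which gives (4). To obtain (3), we show that this remainder can almost always be charged to a miss of LRU or of the planner.

### 4.2. Equilibrium Hit Ratios

Suppose the TTL is $\tau$. A client that chooses a *lease* $k\in\overline{\mathbb N}$ refreshes at ages $\tau,2\tau,\dots,(k-1)\tau$, unless its next turn comes first. Its expected cost per block is
$$C(k,\tau;Y):=\mathbb E_Q\Big[\varepsilon\sum_{1\le j<k}\mathbf 1\{X>j\tau\}+(1-\varepsilon)\mathbf 1\{X>k\tau\}\,\Big|\,Y\Big],$$
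with the convention $\mathbf 1\{X>\infty\}=0$.

**Definition 4 (Mean-Field Equilibrium).** A mean-field equilibrium consists of a TTL $\tau>0$ and a lease $K$, determined by $Y$ and independent randomization, such that $K$ minimizes $C(\cdot,\tau;Y)$ almost surely and
$$a\,\mathbb E_Q[X\wedge K\tau]=1.\tag{5}$$

Equation (5) says that the memory demanded equals the capacity. For $K\equiv1$, it is the TTL equation of GSY.

**Theorem 3 (Existence and Hit Ratio).** *Every workload has a mean-field equilibrium for every $\varepsilon\in(0,1)$. For each mean-field equilibrium $(\tau,K)$, there is an asymptotic equilibrium along which*
$$1-m\to Q(X\le K\tau),\qquad f\to\mathbb E_Q\Big[\sum_{1\le j<K}\mathbf 1\{X>j\tau\}\Big].$$

The proof is in Appendix B. Since $K\ge1$, the TTL in (5) is at most the TTL without refreshes. The proof also shows that it is at least $\varepsilon/a$.

The improvement due to refreshing can be almost the entire range of the hit ratio, as Appendix C shows.

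**Proposition 1 (Gain from Refreshing).** *For every $\varepsilon<1/2$ and $\delta>0$, there is a single-workflow workload without signals with the following properties. Without refreshes, LRU and WAQ-LRU have limiting hit ratio $0$. Under every asymptotic equilibrium, LRU has $\liminf(1-m)\ge1-\delta$.*

### 4.3. Arbitrary Request Traces

Consider any finite sequence of turns and refreshes with nondecreasing session sizes bounded by $L$. The sequence may be adversarial or generated with feedback. A client's *hindsight regret* is its bill minus the smallest bill it could obtain by changing only its own refreshes, with all other requests held fixed.

**Theorem 4 (Trace Inequality).** *Let $\varepsilon<1/2$ and $N>2L$. Let $\mathrm{LRU}_N$ be the number of blocks that LRU prefills on the sequence, and let $\mathrm{Reg}$ be the sum of the hindsight regrets. Let $\mathrm{OPT}_{N-2L}$ be the fewest blocks prefilled by an offline policy that serves the turns with capacity $N-2L$. If both caches start empty, then*
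$$(1-2\varepsilon)\,\mathrm{LRU}_N\le\mathrm{OPT}_{N-2L}+\mathrm{Reg}.$$

For comparison, the classical competitive ratio of LRU with $N$ unit pages against an offline cache of $N-2$ pages is $N/3$ (Sleator and Tarjan 1985). Theorem 4 says that a gap of this size can occur only when individual clients forgo savings. It applies in particular to every pure Nash equilibrium of a known trace, although we do not claim that every trace has one. The proof is in Appendix D.

## 5. Hit Price Optimization

Suppose that serving one refreshed block uses a fraction $\kappa\in(0,1)$ of the resources needed to prefill it. The planner needs no refreshes, so the excess work of LRU is $m+\kappa f-m^*$. Let $\Delta(\varepsilon,\kappa)$ be the supremum of $\limsup(m+\kappa f-m^*)$ over all workloads and all asymptotic equilibria in oblivious strategies.

**Theorem 5 (Minimax Hit Price).** *For $\varepsilon<1/2$,*
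$$\Delta(\varepsilon,\kappa)=\max\Big\{\kappa\theta,\ \frac1\theta+\frac{\kappa(\theta-1)}2\Big\}.$$
*For $\varepsilon\ge1/2$, we have $\Delta(\varepsilon,\kappa)\ge1$. The unique minimizer of $\Delta(\cdot,\kappa)$ on $(0,1)$ is*
$$\varepsilon^*=\frac{\sqrt{\kappa^2+8\kappa}-\kappa}4,\qquad\text{and}\qquad\Delta(\varepsilon^*,\kappa)=2\varepsilon^*\le\sqrt{2\kappa}.$$

The proof is in Appendix C. Pricing hits at cost, $\varepsilon=\kappa$, has a worst-case loss of at least $1-\kappa$, because the whole memory rent is then spent on serving refreshes. The minimax price is much higher. For example, $\kappa=10^{-3}$ gives $\varepsilon^*\approx0.022$ and a worst-case loss of about $0.044$.

## 6. Self-Selected Quotas: A Numerical Illustration

Suppose workflow $c$ has exponential IATs with rate $\mu_c$, a geometric number of turns with continuation probability $\varphi_c$, and no signals. Comparing $C(k+1,\tau;Y)$ with $C(k,\tau;Y)$ shows that the refresh at age $k\tau$ pays for itself exactly when
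$$(1-e^{-\mu_c\tau})\,\frac{\varphi_ce^{-\mu_ck\tau}}{1-\varphi_c+\varphi_ce^{-\mu_ck\tau}}\ \ge\ \frac\varepsilon{1-\varepsilon}.\tag{6}$$
The left side decreases in $k$, so it is optimal to refresh until (6) first fails.

We match this model to the two WildChat workflows in Section 6.3 of GSY, at a total rate of one conversation per second. The capacity is 4,608 blocks. The workflows request 7.774 and 12.757 blocks per second, their mean IATs are 320 and 1,280 seconds, and $(\varphi_1,\varphi_2)=(0.5745,0.5459)$. Table 1 lists solutions of (5) and (6). These are mean-field calculations, not serving measurements.

**Table 1.** Mean-field outcomes for the two-workflow example.

| Policy | TTL (s) | Leases $(K_1,K_2)$ | Memory share of workflow 1 | Refresh ratio | Hit ratio |
|---|---|---|---|---|---|
| LRU, no refreshes | 249 | (1, 1) | 35% | 0 | 17.7% |
| LRU, $\varepsilon=0.10$ | 157 | (3, 1) | 58% | 0.5 | 20.7% |
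| LRU, $\varepsilon=0.05$ | 105 | (6, 1) | 72% | 1.3 | 21.4% |
| LRU, $\varepsilon=0.02$ | 50 | (14, mix of 1 and 2) | 77% | 3.6 | 21.4% |
| Optimal WAQ-LRU, no refreshes | 698 and 82 | (1, 1) | 78% | 0 | 21.4% |

The first and last hit ratios agree with those that GSY predict. At $\varepsilon=0.02$, the clients come within one percentage point of the optimal quota, although the server never sees a label. In all three equilibria, the clients' total bill is higher than it would be if nobody refreshed, since they now pay rent for memory that was free.

## 7. Conclusion

A discounted hit price turns an LRU cache into a market for memory. For oblivious clients in the large-system MCM, the price of anarchy in prefill work is exactly $1/(1-2\varepsilon)$ when $\varepsilon<1/2$. Once clients respond to a small hit price, a better eviction rule can save little prefill work. The remaining inefficiency is refresh traffic, and Theorem 5 gives the price that best controls the total in the worst case.

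These conclusions require the TTL to be set by capacity. A fixed expiry timer does not adjust the rent. We have not shown that adaptive clients converge to equilibrium, and strategies with feedback are covered only through Theorem 4. We also omit queueing delay, which can interact strongly with eviction (Valse and Jannesari 2026). Two further cases remain open: clients that own a large share of the traffic, and prefixes shared across clients, for which a refresh is a public good.

## Appendix A. Proof of Theorem 2

We use the Mecke equation (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$ and a measurable $g\ge0$, it states that
$$\mathbb E\sum_{\omega\in\Pi}g(\omega,\Pi)=\int\mathbb E\,g(\omega,\Pi\cup\{\omega\})\,\Lambda(d\omega).$$
Thus, when computing $\langle\cdot\rangle$, we may fix one conversation and its seed and treat the other clients as an independent copy of the whole population.

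### A.1. Residency and Concentration

A *link* is the interval between two consecutive requests of one conversation. It *fails* if the second request misses.

**Lemma A.1 (Residency).** *On every request sequence, the following hold.*

*(i) A link of a session of size $R$ fails if and only if the other sessions requested during the link have total size greater than $N-R$.*

*(ii) The sessions that are resident at $x'$ but were not requested in $(x,x']$ have total size at most $(N-D(x,x'))^+$.*

*Proof.* Order all sessions seen so far by recency. The depth of a session is its size plus the sizes of the sessions ahead of it. Since sizes never decrease, a request cannot decrease the depth of any other session. By induction over requests, the resident sessions are exactly those of depth at most $N$. This gives (i). If a session as in (ii) exists, then every session requested in $(x,x']$ is ahead of it and is therefore resident. This gives (ii). ∎

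**Lemma A.2 (Concentration).** *Suppose all clients use $S$. Then $\operatorname{Var}D(x,x')\le L\,d(x,x')$. Now let one client use any oblivious strategy, condition on its conversation and seed, and let $(x,x']$ be one of its links.*

*(i) If $\rho\le1/200$ and $d(x,x')\le(1-\eta)N+1$, the link fails with probability at most $\rho^2$.*

*(ii) Fix $L$ and $\delta>0$. The link fails with probability $O(1/N)$ if $d(x,x')\le(1-\delta)N$, and with probability $1-O(1/N)$ if $d(x,x')\ge(1+\delta)N$. The constants depend only on $L$ and $\delta$.*

*Proof.* Strategies are oblivious, so each conversation's contribution to $D=D(x,x')$ depends only on that conversation and its seed. Hence $D$ is compound Poisson with jumps in $[0,L]$. Writing $d=d(x,x')$, we obtain the variance bound and Bernstein's inequality,
$$\mathbb P(D\ge d+v)\le\exp\Big(-\frac{v^2}{2L(d+v/3)}\Big).$$
By the Mecke equation, the displacement caused by the other clients during the link has the law of $D$. Part (ii) follows from Lemma A.1(i) and Chebyshev's inequality.

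For (i), the condition $\rho\le1/200$ gives $\eta\le1/2$ and $L\le\eta N/6$. Take $v=2\eta N/3$. Then $d+v\le N-L$ and $d+v/3\le N$. The failure probability is therefore at most $\exp(-v^2/(2LN))=\rho^2$. ∎

### A.2. Imitating an Informed Policy

**Lemma A.3 (Private Deadlines).** *Let $\pi$ be an informed policy with prefill ratio $m^\pi$. A client can compute, from $(s,Y)$ and a private seed, a deadline $\sigma\in[s,\infty]$ for each idle period such that $y:=\mathbf 1\{t=\infty\text{ or }\sigma<t\}$ satisfies*
$$\langle y\rangle\le m^\pi,\qquad\text{and}\qquad\big\langle\mathbf 1\{s<z<\sigma\wedge t\}\big\rangle\le\frac NA\quad\text{for all }z\in[0,\Theta].$$

*Proof.* The client's seed contains an independent copy of the whole population and of the randomization of $\pi$. At a turn at time $s$, the client selects one of its $R(I)$ blocks uniformly at random. It simulates $\pi$ on the copied population together with its own conversation, supposing that its own conversation has no further turn. Let $\sigma$ be the infimum of the times from $s$ onward at which the selected block is not resident, with $\inf\emptyset=\infty$.

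Since $\pi$ is nonanticipating, this simulation agrees before time $t$ with the run of $\pi$ on the copied population and the client's true conversation. By the Mecke equation, both averages in the lemma may therefore be computed in a single true run of $\pi$.

In that run, average over the selected block. For a nonterminal period, $R(I)y$ becomes the number of blocks not kept throughout $I$, each of which must be prefilled again by time $t$. For a terminal period, it is the conversation's number of first-time prefills. This proves the first bound. Similarly, $R(I)\mathbf 1\{s<z<\sigma\wedge t\}$ averages to at most the number of the session's blocks resident at $z$. Each session has at most one period containing $z$, so these terms sum to at most $N$. ∎

### A.3. Phases and Lucky Periods

Fix a strategy $S$ as in Theorem 2, and let $H:=(1-\eta)N$. As a function of the interval $(x,x']$, the mean displacement $d$ is monotone and subadditive. It is bounded by the expected number of blocks requested in the interval, which is a finite measure without atoms. Hence $d$ is uniformly continuous. Define
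$$e(x):=\min\{x'\in[x,\Theta]:d(x,x')=H\},$$
with $\min\emptyset=\infty$ and $e(\infty)=\infty$. The map $e$ is nondecreasing, and $e(x)-x$ is bounded away from zero. We write $e^j$ for its iterates, with $e^0(x)=x$. When $e(x)<\infty$, we call $(x,e(x)]$ a *phase*.

For an idle period $I=(s,t)$, let
$$q(I):=\#\{j\ge1:e^j(s)<t\}.$$
This is the number of refreshes needed to cross $I$ one phase at a time. We call $I$ *lucky* if $u(I)=0$ and $p(I)<q(I)$, and we let $\chi(I)$ indicate this event. Lucky periods are nonterminal.

**Lemma A.4 (Lucky Periods Are Rare).** *Under the assumptions of Theorem 2,*
$$\varepsilon\langle\chi\rangle\le(6+L_F/a)\,\eta^{1/4}.$$

*Proof.* Set $j_0:=\lceil\eta^{-1/4}\rceil$, $w:=\Theta/\lceil a\Theta/\sqrt\eta\rceil$, and $x_i:=iw$ for $0\le i\le\Theta/w$. By Markov's inequality, the periods with $p\ge j_0$ contribute at most $f/j_0$ to $\langle\chi\rangle$.

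Consider a lucky period with $j:=p+1\le j_0$ and $s\in(x_{i-1},x_i]$. Since $q\ge j$, we have
$$e^j(x_{i-1})\le e^j(s)<t\le\Theta.$$

*Case 1: $t\le e^j(x_i)$.* Then $t$ lies in the interval $(e^j(x_{i-1})\wedge\Theta,\ e^j(x_i)\wedge\Theta]$. Under $\langle\cdot\rangle$, the start time $s$ is uniform, and $X$ is independent of $s$ with density at most $L_F$ on finite values. For fixed $j$, this case has weight at most
$$\sum_i\frac w\Theta\,L_F\big[e^j(x_i)\wedge\Theta-e^j(x_{i-1})\wedge\Theta\big]\le L_Fw,$$
because the sum telescopes. Summing over $j$ gives at most $j_0L_Fw$.

*Case 2: $t>e^j(x_i)$.* The $j$ disjoint phases $(e^{l-1}(x_i),e^l(x_i)]$, $1\le l\le j$, lie inside $(s,t)$. The period contains only $j-1$ refreshes, so one of these phases contains no request of the session. The session is nevertheless resident at the end of that phase, because its next request hits.

For any fixed phase $(x,x']$, Lemmas A.1(ii) and A.2 bound the expected total size of such sessions by
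$$\mathbb E\big[(N-D(x,x'))^+\big]\le N-H+\sqrt{LH}\le2\eta N.$$
At most $j_0\Theta/w$ phases arise as $i$ and $l$ vary. Dividing by $A=Na\Theta$, this case has weight at most $2\eta j_0/(aw)$.

We have $aw\le\sqrt\eta$, and $a\Theta\ge1$ gives $1/(aw)\le2/\sqrt\eta$. Hence
$$\langle\chi\rangle\le f/j_0+j_0(L_F/a+4)\sqrt\eta.$$
By (2), $\varepsilon f\le2$. Also $\eta^{-1/4}\le j_0\le2\eta^{-1/4}$ and $\varepsilon<1/2$. Multiplying the display by $\varepsilon$ proves the lemma. ∎

### A.4. Completion of the Proof

Fix an informed policy $\pi$, and take $\sigma$ and $y$ from Lemma A.3.

**The deviation.** Choose $\xi_0>0$ such that $d\le1$ on all intervals of length at most $\xi_0$. The deviating client draws $\xi$ uniformly from $(0,\xi_0)$. At a turn at time $s$, it plans a refresh at $e^j(s)+\xi$ for every $j\ge1$ with $e^j(s)<\sigma$ and $e^j(s)+\xi\le\Theta$. The delay $\xi$ makes this a strategy in the sense of Definition 1.

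The link ending at the $j$th refresh is contained in
$$\big(e^{j-1}(s),\ (e^j(s)+\xi)\wedge\Theta\big],\tag{7}$$
whose mean displacement is at most $H+1$. If $y=0$, then $t\le\sigma\wedge\Theta$. In that case the first unused index $j=p'+1$ satisfies $t\le e^j(s)+\xi$, so the link ending at $t$ is also contained in (7). By Lemma A.2(i),
$$\langle u'\rangle\le\langle y\rangle+\rho^2\langle p'+1\rangle.\tag{8}$$

**Counting refreshes.** Let $z_k:=e^k(0)$, and let $z_1,\dots,z_\Phi$ be the finite terms with $k\ge1$. For each idle period, define
$$\nu(I):=\#\{k:s<z_k<\sigma\wedge t\},$$
$$n(I):=\#\{k:s<z_k<t\text{ and the session is requested in }(z_{k-1},z_k]\text{ under }S\}.$$
Each phase counted by $n(I)$ contains the turn at $s$ or a refresh in $I$. Hence $n\le p+1$.

Almost surely, each session requested in $(z_{k-1},z_k]$ has exactly one idle period containing $z_k$. Therefore $\sum_IR(I)n(I)=\sum_kD(z_{k-1},z_k)$, and $\langle n\rangle=\Phi H/A$. Lemma A.3 and $\eta\le1/2$ now give
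$$\langle\nu\rangle\le\Phi N/A\le(1+2\eta)\langle n\rangle.$$
By (2), $\varepsilon\langle n\rangle\le\varepsilon(1+f)\le2$. It follows that
$$\varepsilon\langle\nu-n\rangle\le4\eta,\qquad\langle\nu+1\rangle\le5/\varepsilon.\tag{9}$$

If $z_{k-1}\le s<z_k$, monotonicity gives $e^j(s)\ge z_{k-1+j}>s$ for all $j\ge1$. Hence $p'\le\nu$, and
$$p'-p\le\nu-n+1.\tag{10}$$
We claim that also
$$p'-p\le\nu-n+y+u+\chi.\tag{11}$$
If $y+u+\chi\ge1$, this follows from (10). Otherwise, $u=\chi=0$ gives $p\ge q\ge p'$, and $y=0$ gives $\nu\ge n$. Thus (11) holds in both cases.

**Applying the regret bound.** By Definition 2, (8), (9), and $p'\le\nu$,
$$(1-\varepsilon)m\le(1-\varepsilon)\langle y\rangle+\varepsilon\langle p'-p\rangle+r+5\rho^2/\varepsilon.$$
Substituting (10) and (9) yields (4) with $m^\pi$ in place of $m^*$. Substituting (11) and (9) yields
$$(1-2\varepsilon)m\le\langle y\rangle+r+4\eta+\varepsilon\langle\chi\rangle+5\rho^2/\varepsilon.$$
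Lemmas A.3 and A.4 then give (3) with $m^\pi$ in place of $m^*$. Taking the infimum over $\pi$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1. Existence of a Mean-Field Equilibrium

Let $T(k,\tau;Y):=\mathbb E_Q[X\wedge k\tau\mid Y]$, which is nondecreasing in $k$. Fix $\tau>0$. For almost every $Y$, the conditional law of $X$ has no atom at a finite multiple of $\tau$. For such $Y$, both $C$ and $T$ are jointly continuous at $(k,\tau)$ for every $k\in\overline{\mathbb N}$, as functions into $[0,\infty]$. If $k<\infty$ or $\mathbb E_Q[X\mid Y]<\infty$, this follows from dominated convergence. Otherwise both values are infinite, and it follows from Fatou's lemma.

Since $\overline{\mathbb N}$ is compact, $C(\cdot,\tau;Y)$ has a smallest minimizer $K_-(\tau)$ and a largest minimizer $K_+(\tau)$. If $\tau_i\to\tau$, every limit point of minimizers at $\tau_i$ is a minimizer at $\tau$, and the minimum values converge. These values are at most $1-\varepsilon$, so
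$$V(\tau):=\mathbb E_Q\big[\min_kC(k,\tau;Y)\big]$$
is continuous.

We have $X\wedge k\tau\le\tau\big(1+\sum_{1\le j<k}\mathbf 1\{X>j\tau\}\big)$. A minimizer $k$ has $C(k,\tau;Y)\le1-\varepsilon$, and hence $T(k,\tau;Y)\le\tau/\varepsilon$. Define $O_\pm(\tau):=a\,\mathbb E_Q[X\wedge K_\pm(\tau)\tau]$. Then
$$b\tau\le O_-(\tau)\le O_+(\tau)\le a\tau/\varepsilon.$$
The statement about limit points and Fatou's lemma show that $O_-$ is lower semicontinuous. The reverse Fatou lemma, with the bound $T\le\tau/\varepsilon$, shows that $O_+$ is upper semicontinuous.

Let $\tau^*:=\sup\{\tau:O_-(\tau)\le1\}\in[\varepsilon/a,1/b]$. Lower semicontinuity gives $O_-(\tau^*)\le1$. Since $O_+>1$ to the right of $\tau^*$, upper semicontinuity gives $O_+(\tau^*)\ge1$. Choosing between $K_-(\tau^*)$ and $K_+(\tau^*)$ with a suitably biased coin therefore satisfies (5).

### B.2. From the Mean Field to the Finite System

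Let $(\tau,K)$ be a mean-field equilibrium. Its cost is finite, so $K<\infty$ almost surely on $\{X=\infty\}$. Fix $0<\tau'<\tau<\tau''$. Let $S_{\tau'}$ plan refreshes at those times $s+j\tau'$, $1\le j<K$, that lie in the window.

Consider an interval $(x,x']$ of length $v\ge\tau'$. A period that started at $s\in[0,x']$ accounts for its session in $D(x,x')$ exactly when $x'-s<X\wedge((K-1)\tau'+v)$. Integrating over $s$ gives
$$d(x,x')=Na\,\mathbb E_Q\big[x'\wedge X\wedge((K-1)\tau'+v)\big].\tag{12}$$

For $v=\tau'$, comparison with (5) on the event $\{X=\infty\}$ gives $d\le N(1-b(\tau-\tau'))$. For $v=\tau''$, as $\tau'\uparrow\tau$ and $x'\uparrow\infty$, the right side of (12) increases to at least $N(1+b(\tau''-\tau))$. Hence, for all $\tau'$ close enough to $\tau$, there is a constant $x_0$ such that $d\ge N(1+b(\tau''-\tau)/2)$ whenever $v=\tau''$ and $x\ge x_0$.

By Lemma A.2(ii), links of length at most $\tau'$ fail with probability $O(1/N)$. Links of length at least $\tau''$ that start after $x_0$ fail with probability $1-O(1/N)$. In addition, the periods with $s<x_0$, or with $X<\infty$ and $s+X>\Theta$, have vanishing weight as $\Theta\to\infty$. Under $S_{\tau'}$, we therefore have
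$$f\to\mathbb E_Q\Big[\sum_{1\le j<K}\mathbf 1\{X>j\tau'\}\Big],\qquad Q(X>K\tau'')-o(1)\le m\le Q(X>K\tau')+o(1).\tag{13}$$
The sum in (13) is at most $(X\wedge K\tau)/\tau'$, which is integrable.

Now consider any deviation. Write its planned refresh ages in a period as $v_1<\dots<v_l$, and set $v_0=0$ and $v_{l+1}=\infty$. Let $k$ be the first index with $v_k-v_{k-1}>\tau''$. For $1\le j<k$ we have $v_j\le j\tau''$, so the $j$th refresh is sent whenever $X>j\tau''$. If $X>k\tau''$, the period is terminal or contains a link longer than $\tau''$.

The index $k$ is determined by $s$, $Y$, and the seed. Given these, $X$ has law $Q(\cdot\mid Y)$. Uniformly over deviations, it follows that
$$\langle\varepsilon p'+(1-\varepsilon)u'\rangle\ge V(\tau'')-o(1).$$
Together with (13), this gives
$$\limsup r\le\mathbb E_Q[C(K,\tau';Y)]-V(\tau'').$$

Let $\tau''\downarrow\tau$ and $\tau'\uparrow\tau$, keeping $\tau'$ close enough to $\tau$ for each $\tau''$. The right side tends to $V(\tau)-V(\tau)=0$ by dominated convergence and the continuity of $V$. The expressions in (13) tend to the corresponding expressions at $\tau$. Letting $\tau'$ approach $\tau$ slowly enough as $N\to\infty$ gives the required asymptotic equilibrium. ∎

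## Appendix C. Proofs of Theorem 1, Proposition 1, and Theorem 5

We use two workloads without signals. In both, every conversation has exactly $M$ turns and $R_\ell=\ell$, so a client recognizes its last turn. Let $U$ be uniform on $(0,1)$, and let $\omega\in(0,1/3)$.

### C.1. A Workload of Indifferent Clients

Let $\varepsilon<1/2$, so that $\theta>1$. Let $\Xi\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ have mean $\theta$ and be independent of $U$. Take two workflows with IATs
$$W_1=\Xi+\omega U,\qquad W_2=\Xi+1-\omega U.$$
Write $g_c:=\lambda_cM(M-1)/2$. Then $b=2(g_1+g_2)/(M-1)$ and $a=g_1+g_2+b$. Choose the rates so that
$$g_1\,\mathbb E[W_1]=1-\omega,\qquad g_1+g_2\,\mathbb E[W_2]+b=1.\tag{14}$$
Since $g_1<1$, the solution has $g_2>0$ for large $M$.

Take $\tau=1$. After a turn other than the last, both workflows have $X>j$ exactly when $j\le\Xi$. Using $1-\varepsilon=\varepsilon\theta$, we get
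$$C(k,1;Y)-\varepsilon\theta=\varepsilon\,\mathbb E\big[(\theta-(\Xi-k+1))\,\mathbf 1\{\Xi\ge k\}\big].$$
The right side is zero for $k=1$ and for $k=\infty$. It is nonnegative for all other $k$, because then $\Xi-k+1\le\lceil\theta\rceil-1<\theta$. Thus never refreshing and always refreshing are both optimal.

Set $K=1$ for workflow 1 and after last turns, and $K=\infty$ otherwise. The second equation in (14) is then (5). By Theorem 3, some asymptotic equilibrium has $m\to(g_1+b)/a$ and $f\to\theta g_2/a$.

As a benchmark, give the whole cache to workflow 1 and run LRU without refreshes. This is WAQ-LRU with quotas $(1,0)$. Formula (12), applied to workflow 1 with $K\equiv1$, bounds the mean displacement over an interval of length $\theta+2$ by $N(1-\omega+b(\theta+2))$. For large $M$, this is below $N(1-\omega/2)$. Since $W_1<\theta+2$, Lemma A.2(ii) gives $\limsup m^*\le(g_2+b)/a$.

Let $M\to\infty$ and then $\omega\to0$. We obtain $b\to0$, $g_1\to1/\theta$, and $g_2\to(\theta-1)/(\theta(\theta+1))$. Hence
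$$\frac{g_1+b}a\to\frac{\theta+1}{2\theta},\qquad\frac{g_2+b}a\to\frac{\theta-1}{2\theta},\qquad\frac{\theta g_2}a\to\frac{\theta-1}2.\tag{15}$$

### C.2. A Slightly Overloaded Workload

Take one workflow with $W=1+\omega U$, and choose its rate so that $a=1+\omega$. With $K\equiv1$, equation (5) gives $\tau=1/a<1$, and so $Q(X>\tau)=1$.

If $\varepsilon\ge1/2$, this is a mean-field equilibrium, because every lease $k\ge2$ costs at least $\varepsilon\ge1-\varepsilon$. The strategy constructed from it in Appendix B.2 never refreshes. Hence LRU without refreshes has $m\to1$, a conclusion that does not depend on $\varepsilon$.

As a benchmark, admit each conversation to the cache independently with probability $1-3\omega$, and run LRU on the admitted conversations. The mean displacement over an interval of length $1+\omega$ is at most $N(1-3\omega)(1+\omega)^2\le N(1-9\omega^2)$. By Lemma A.2(ii), the returns of admitted conversations hit with probability tending to one. Since $b/a=2/(M+1)$,
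$$\limsup m^*\le3\omega+\frac2{M+1}.\tag{16}$$

### C.3. Proofs

*Proof of Theorem 1.* Let $\varepsilon<1/2$. The upper bound follows from (3) and $m^*\ge b/a>0$. By (15),
$$\mathrm{PoA}(\varepsilon)\ge\frac{\theta+1}{\theta-1}=\frac1{1-2\varepsilon}.$$
For $\varepsilon\ge1/2$, Appendix C.2 gives asymptotic equilibria with $m\to1$, while the bound (16) can be made arbitrarily small. ∎

*Proof of Proposition 1.* Use the workload of Appendix C.2. With one workflow, WAQ-LRU coincides with LRU, and its hit ratio without refreshes tends to zero. By Theorem 1 and (16), every asymptotic equilibrium satisfies
$$\limsup m\le\frac{3\omega+2/(M+1)}{1-2\varepsilon}.$$
This is at most $\delta$ for small $\omega$ and large $M$. ∎

*Proof of Theorem 5.* Let $\varepsilon<1/2$. Along any subsequence of an asymptotic equilibrium, pass to a further subsequence on which $m\to\bar m$. By (2), $\bar m\le1$ and $\limsup f\le\theta(1-\bar m)$. By (3) and (4),
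$$\limsup(m+\kappa f-m^*)\le\min\{2\varepsilon\bar m,\ 1/\theta\}+\kappa\theta(1-\bar m).$$
The right side is linear in $\bar m$ on $[0,(\theta+1)/(2\theta)]$ and decreasing afterward. Its maximum is attained at an endpoint of this interval. The two endpoint values are $\kappa\theta$ and $1/\theta+\kappa(\theta-1)/2$.

By (15), the workloads of Appendix C.1 approach the second value. To approach the first, delete workflow 1 and choose $g_2$ so that $g_2\mathbb E[W_2]+b=1$. The same leases form a mean-field equilibrium, whose refresh ratio $\theta g_2/a$ tends to $\theta$ as $M\to\infty$. Since $m\ge m^*$, we get $\Delta\ge\kappa\theta$. This proves the formula for $\Delta$. For $\varepsilon\ge1/2$, Appendix C.2 gives $\Delta\ge1$.

Finally, $\kappa\theta$ is strictly increasing in $\theta$, and $1/\theta+\kappa(\theta-1)/2$ is strictly decreasing for $\theta<\sqrt{2/\kappa}$. The two are equal at the positive root $\theta^*$ of $\kappa\theta(\theta+1)=2$, which lies in $(1,\sqrt{2/\kappa})$. Their maximum is therefore uniquely minimized at $\theta^*$.

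With $\varepsilon^*=1/(\theta^*+1)$, the equation for $\theta^*$ becomes $2(\varepsilon^*)^2=\kappa(1-\varepsilon^*)$. This gives the stated formula for $\varepsilon^*$ and the bound $2\varepsilon^*\le\sqrt{2\kappa}$. The minimum value is $\kappa\theta^*=2\varepsilon^*<1$, so no $\varepsilon\ge1/2$ attains it. ∎

## Appendix D. Proof of Theorem 4

Let $H:=N-2L$. Cut the request sequence into consecutive runs, ending each run as soon as the distinct sessions requested in it have total size at least $H$. The last run may be incomplete. One request raises this total by at most $L$, so the total in every run is below $N-L$. Let $z_1,\dots,z_\Phi$ be instants just after the complete runs.

For an idle period $I$, let $\nu(I)$ count the points $z_k$ in $I$. Let $n(I)$ count those for which the session was requested in run $k$. As in Appendix A.4,
$$n\le\nu,\qquad n\le p+1,\qquad\sum_IR(I)n(I)\ge\Phi H.$$

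Fix an optimal offline policy with capacity $H$. Let $y(I)\in[0,1]$ be the fraction of the session's blocks that it does not keep throughout $I$, and set $y(I)=1$ for terminal periods. Then
$$\sum_IR(I)y(I)\le\mathrm{OPT}_H,\qquad\sum_IR(I)(1-y(I))\nu(I)\le\Phi H.$$

By Lemma A.1(i), whether a link fails depends only on its endpoints, the session size, and the other clients' requests. A client can therefore optimize each idle period separately. Let $\gamma(I)\ge0$ be the amount by which $\varepsilon p+(1-\varepsilon)u$ exceeds its smallest achievable value in $I$. Then $\mathrm{Reg}=\sum_IR(I)\gamma(I)$.

Sending no refreshes costs at most $1-\varepsilon$. In a nonterminal period, refreshing at every $z_k\in I$ confines each link to one run, so no link fails and the cost is $\varepsilon\nu$. We claim that
$$(1-2\varepsilon)u+\varepsilon n\le y+\varepsilon(1-y)\nu+\gamma.\tag{17}$$
The right side is affine in $y$. It suffices to check $y=1$ for all periods and $y=0$ for nonterminal ones.

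- If $y=1$, then $1+\gamma\ge\varepsilon(p+1)+(1-\varepsilon)u\ge\varepsilon n+(1-2\varepsilon)u$.
- If $y=0$ and $u=0$, then (17) follows from $n\le\nu$ and $\gamma\ge0$.
- If $y=0$ and $u\ge1$, then $\varepsilon\nu+\gamma\ge\varepsilon p+(1-\varepsilon)u\ge\varepsilon(p+1)+(1-2\varepsilon)u\ge\varepsilon n+(1-2\varepsilon)u$.

Multiplying (17) by $R(I)$ and summing over all idle periods gives
$$(1-2\varepsilon)\,\mathrm{LRU}_N+\varepsilon\Phi H\le\mathrm{OPT}_H+\varepsilon\Phi H+\mathrm{Reg}.$$
Cancelling $\varepsilon\Phi H$ completes the proof. ∎
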